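# On the Agreement That Shared Features Can Create

Claude

*Autonomous unpublished manuscript*

## Abstract

In the feature learning framework of Jiang, Baek, and Kolter, two models that know no feature of an input both guess. Their guesses agree with a probability $\zeta(k,c)$ that depends on the number $k$ of features they share out of $c$. This function is a free parameter of the framework. We ask which such functions classifiers can actually have.

For binary guesses, an unbounded pool of features, and chance agreement between models with no common feature, we prove that $\zeta(k,c)\le 2^{k/c-1}+o(1)$ as $c\to\infty$, uniformly in $k$. A simple veto rule attains $2^{k/c-1}$. The underlying theorem determines, up to an error that vanishes as $c\to\infty$, the largest sum of squared $k$-set degrees in a dense $c$-uniform hypergraph, for every $k$. Its proof uses Lebedev's recent solution of the case $k=1$ and the quantum product test.

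As a consequence, under power-law feature frequencies, the framework can satisfy the Generalization Disagreement Equality at large capacity if and only if the scaling exponent of the error is at most the fraction of features that two models share.

## 1 Introduction

Two networks trained with different seeds disagree on about as many test points as each gets wrong. This is the Generalization Disagreement Equality (GDE) [2, 3]. Jiang, Baek, and Kolter [1] explain it with a combinatorial framework. A model is a random set of $c$ features. It is correct on a data point that contains one of them, and otherwise it guesses.

Independent guesses would produce too much disagreement, so the framework correlates them. Two guessing models that share $k$ features agree with probability $\zeta(k,c)$, and models that share none agree half the time. The simulations in [1] use $\zeta=0.9$ for all $k\ge1$.

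The function $\zeta$ is specified one pair of models at a time, yet all the models make their guesses on the same inputs. So $\zeta$ cannot be arbitrary. How much agreement can a given overlap of features create?

We answer this question in the limit of large capacity, for binary guesses and an unbounded feature pool. An overlap of $\rho=k/c$ allows agreement $2^{\rho-1}$ and no more (Theorem 5.1). For example, 90% agreement requires about 85% of the features to be shared. The optimum is attained by giving a few features a veto, and it exceeds what majority voting achieves.

The bound is a statement about hypergraphs (Theorem 5.2). To our knowledge, the limiting value for $0<\rho<1$ was previously known only at $\rho=1/2,1/3,1/4,\dots$. The main work is the range $\rho<1/2$, from which the rest follows by a recursion.

We then return to the GDE. With power-law feature frequencies, we find the exact range of limiting ratios of disagreement to error (Theorem 6.1). If each data point draws two or more features independently, no realizable agreement function gives the GDE at large capacity. If rare features occur together, one does.

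## 2 Related Works

**Agreement and the GDE.** Jiang et al. [2] derive the GDE from calibration. The framework of [1] replaces calibration with assumptions on features and compares several choices of $\zeta$ numerically. It does not ask whether they can be realized. Our calculation for long tails uses Karlin's occupancy asymptotics [15], in the spirit of Hutter's model of learning curves [16].

**Squared degrees in hypergraphs.** Ahlswede and Katona [4] maximized the sum of squared degrees of a graph with a given number of edges. For $c$-uniform hypergraphs, Bey [7] gave a general upper bound. Lebedev [5] recently solved the case $k=1$ for fixed $c$ and many vertices. By grouping coordinates, this also settles every $k$ dividing $c$. Zeng [6] solved the case $k=c-1$ asymptotically. We treat all $k$, as $c\to\infty$, and use Lebedev's theorem as an input.

**Hashing and noise stability.** A guessing rule is a one-bit locality-sensitive hash of a set. The triangle inequality for such hashes is due to Charikar [8]. The standard examples are sign projections [8] and one-bit MinHash [9]. Majority is the most stable balanced low-influence function on a fixed finite alphabet [10]. Our alphabet is unbounded, and the answer is different.

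**Tools.** We use the product test of Harrow and Montanaro [11], in the sharp form of Soleimanifar and Wright [12]. The reduction of triangle counts to threshold graphs follows Huang et al. [14].

## 3 Connecting Guesses to Features

**Notations.** A model of capacity $c$ is a $c$-element subset of the feature pool $\mathbb N$. Fix the features of a data point, and consider the models that contain none of them. The remaining randomness in the data point gives each such model $A$ a guess $Y_A\in\{\pm1\}$.

We call $\zeta(\cdot,c)$ **realizable** if $\zeta(0,c)=1/2$ and there are jointly distributed signs $(Y_A)$ with

$$\mathbb P(Y_A=Y_B)=\zeta(|A\cap B|,c)\qquad\text{for all }A\ne B.$$

Nothing is assumed about how the signs are computed. The condition $\zeta(0,c)=1/2$ is the assumption of [1] that models without a common feature guess independently.

**Symmetric functions.** The models that guess $+1$ form a $c$-uniform hypergraph. We describe hypergraphs by symmetric measurable functions $f:[0,1]^c\to[0,1]$. For such an $f$ with mean $q$, let

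$$g_k=\mathbb E[f\mid x_1,\dots,x_k],\qquad S_k(f)=\mathbb E g_k^2,\qquad D_k(f)=q-S_k(f).$$

Here $S_k$ is the normalized sum of squared degrees of $k$-sets. The quantity $2D_k$ is the probability that two models with $k$ common features disagree. Note that $D_k(f)=D_k(1-f)$.

## 4 Examples and Observations

**Observation 1: The default agreement function is not realizable. (O.1)** Take disjoint models $A,C$ and a model $B$ that meets both. With $\zeta=0.9$ for $k\ge1$,

$$\tfrac12=\mathbb P(Y_A\ne Y_C)\le \mathbb P(Y_A\ne Y_B)+\mathbb P(Y_B\ne Y_C)=0.2,$$

which is impossible. Such triples already exist at the default parameters of [1].

**Observation 2: A veto rule realizes $2^{k/c-1}$. (O.2)** Flag each feature independently with probability $1-2^{-1/c}$. A model guesses $+1$ exactly when none of its features is flagged, which has probability $1/2$. Two models with $k$ common features both guess $+1$ with probability $2^{k/c-2}$. They therefore agree with probability $2^{k/c-1}$.

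**Observation 3: The veto beats the familiar rules. (O.3)** Give every feature a random sign. Following the feature of highest random priority gives agreement $1/(2-\rho)$. A majority vote gives $1-\arccos(\rho)/\pi$ as $c\to\infty$. At $\rho=1/4$ these are $0.571$ and $0.580$, while the veto gives $0.595$.

## 5 The Largest Possible Agreement

The veto is asymptotically optimal at every overlap. All proofs are in Appendix A.

**Theorem 5.1.** *There is a sequence $\varepsilon_c\to0$ such that every realizable $\zeta(\cdot,c)$ satisfies*

$$\tfrac12\le\zeta(k,c)\le 2^{k/c-1}+\varepsilon_c\qquad(0\le k<c).$$

*For every $c$, both the constant $1/2$ and the function $2^{k/c-1}$ are realizable.*

This follows from a statement at every density. Define

$$\delta_\rho(q)=m-m^{2-\rho},\qquad m=\max(q,1-q).$$

**Theorem 5.2.** *There is a sequence $\varepsilon_c\to0$ such that, for all $k<c$ and all symmetric $f:[0,1]^c\to[0,1]$ with mean $q$,*

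$$D_k(f)\ge\delta_{k/c}(q)-\varepsilon_c .$$

The value $\delta_{k/c}(q)$ is attained by the clique $\mathbf 1_{[0,q^{1/c}]^c}$ when $q\ge1/2$, and by the complement of a clique when $q\le 1/2$.

**Outline of the proof.** Suppose that a balanced $f$ beats the clique at some $\rho<1/2$. By convexity and Lebedev's theorem, $f$ is then nearly optimal at $\rho=1/2$. Viewed as a graph between two halves of its coordinates, $f$ or its complement nearly has rank one. By symmetry this holds across almost every split, so the product test shows that $f$ is close to a product function. Since $f$ is Boolean, it is close to a veto rule.

Closeness to a veto rule in turn improves the convexity estimate. The improved estimate contradicts the bound from which it was derived.

## 6 From Agreement to the GDE

We now use the learning rule of [1], sampling without replacement in proportion to frequency, with a full long tail in place of two frequency levels.

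**Setting.** Feature $j$ has frequency $p_j\sim Cj^{-1/\gamma}$, where $0<\gamma<1$ and $\sum_j p_j=1$. A model draws features from $p$ until it has $c$ distinct ones. A data point has a finite set of features, of total frequency $w$, and

$$\mathbb P(w\le u)\sim C'u^\alpha\quad(u\to0)$$

for some $\alpha>0$. A model that knows a feature of the point is correct. Otherwise its guess is correct with probability $1/2$, and pairs of guesses follow $\zeta$. Write $\mathsf{Err}_c$ for the expected error and $\mathsf{Dis}_c$ for the expected disagreement of two independent models.

The proof below shows that the error decays as $n^{-\alpha}$ in the number $n$ of draws. It also shows that two models share a fraction $\rho=2-2^\gamma$ of their features in the limit.

**Theorem 6.1.** *In this setting, the limits of $\mathsf{Dis}_c/\mathsf{Err}_c$ as $c\to\infty$, over all sequences of realizable agreement functions, fill exactly the interval*

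$$\big[\,2-2^{\rho-\alpha},\ 2-2^{-\alpha}\,\big].$$

*In particular, the asymptotic GDE $\mathsf{Dis}_c/\mathsf{Err}_c\to1$ is attainable if and only if $\alpha\le\rho$.*

**Corollary 6.2.** *Fix $\ell\ge2$. If each data point draws $\ell$ features independently from $p$, the asymptotic GDE is unattainable for every $\gamma$. Suppose instead that features come in blocks of $\ell$ with equal frequencies, and a data point is a block drawn with probability equal to its total frequency. Then the asymptotic GDE is attainable for every $\gamma$.*

Jiang et al. [1] observe that low-confidence data carry many rare features, and they build this clustering into their framework. The corollary shows that, with several features per point, some dependence of this kind is necessary.

## 7 Conclusion

Under the independence assumption of [1], the agreement function has a sharp asymptotic ceiling, $2^{k/c-1}$. For power-law features, this ceiling turns the attainability of the GDE into a comparison between a scaling exponent and a feature overlap.

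The results have three limitations. First, we do not prove $\varepsilon_c=0$, and we give no rate. Second, Theorem 5.1 concerns all $c$-subsets of an unbounded pool, so it does not cover the simplified variant of [1] with fixed quotas from two finite pools, although O.1 does. Third, it does not restrict agreement that comes from a bias common to all models, for which $\zeta(0,c)>1/2$.

## A Full Proof

Throughout, $t=2^{-1/2}$ and $\lambda=\ln2$. We use four published results.

- **(C1)** [5, Theorem 1.1 and the proof of Corollary 1.2]. For fixed $c$, a $c$-uniform hypergraph of density $q$ on $n\to\infty$ vertices has normalized sum of squared vertex degrees at most $\max\{q^{2-1/c},\,2q-1+(1-q)^{2-1/c}\}+o(1)$. By sampling, $S_1(f)\le2^{1/c-2}$ when $f$ has mean $1/2$.
- **(C2)** [11; 12, Theorem 8]. Let $v$ be a unit vector in a tensor product of $c$ finite-dimensional spaces. Let $\omega$ be its largest squared inner product with a unit product vector. The *purity* of $I\subseteq[c]$ is the sum of the fourth powers of the singular values of $v$ across the split $(I,[c]\setminus I)$. The mean purity of a uniformly random $I$ is at most $1-\omega(1-\omega)$ if $\omega\ge1/2$, and at most $3/4$ otherwise.
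- **(C3)** [13]. For a real symmetric tensor, the largest absolute inner product with a real unit product vector is attained at a tensor power $a^{\otimes c}$.
- **(C4)** [14]. For every graph there is a threshold graph with the same numbers of vertices and edges, at least as many triangles, and at least as many independent triples.

### A.1 Reductions

Call $\rho\in[0,1]$ *good* if $D_k(f)\ge\delta_\rho(q)-o(1)$, uniformly in $f$, whenever $c\to\infty$ and $k/c\to\rho$. By compactness, Theorem 5.2 says that every $\rho$ is good. The value $\rho=1$ is good because $\delta_1=0$.

**Mean one half.** By complementation, assume $q\ge1/2$. Attach an independent uniform $u_i$ to each coordinate, and multiply $f$ by $\mathbf 1\{\max_i u_i\le(2q)^{-1/c}\}$. This gives mean $1/2$ and divides $S_k$ by $(2q)^{2-k/c}\le4$. It therefore suffices to show $S_k(f)\le2^{\rho-2}+o(1)$ at mean $1/2$.

**Monotone Boolean step functions.** Sample a hypergraph on $n$ vertices from $f$. As $n\to\infty$, its density and squared $k$-degrees converge to those of $f$.

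Now shift it. An $ij$-shift preserves the degree of any $k$-set containing both or neither of $i,j$. For a pair of $k$-sets $K\cup\{i\}$ and $K\cup\{j\}$, it preserves the sum of the degrees and does not decrease their maximum. So the sum of squares does not decrease.

For the shifted hypergraph, put $f(x)=1$ if $(\lceil nx_i\rceil)_i$ is coordinatewise at most some ordering of an edge, and $f(x)=0$ otherwise. This agrees with the hypergraph on distinct vertices. Restore mean $1/2$ by intersecting or uniting with a suitable cube $[0,\theta]^c$. With an arbitrarily small loss, $f$ is now a symmetric, Boolean, coordinatewise nonincreasing step function.

**The limit.** Take a sequence of such functions with $c\to\infty$. We pass to subsequences so that all bounded quantities below converge. Let $f^{=j}$ be the level-$j$ part of the Efron–Stein decomposition. By symmetry,

$$S_k(f)=\sum_j\frac{\binom kj}{\binom cj}\|f^{=j}\|^2 .$$

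Put $w_j=\lim4\|f^{=j}\|^2$, so that $\sum_{j\ge1}w_j\le1$. If $k/c\to x<1$, dominated convergence gives

$$4S_k(f)-1\to xR(x),\qquad R(x)=\sum_{j\ge1}w_jx^{j-1}.$$

The clique gives $R^*(x)=(2^x-1)/x$. We must show that $R(\rho)\le R^*(\rho)$. By (C1),

$$R(0)\le\lambda=R^*(0).\tag{1}$$

Let $h=\lfloor c/2-c^{2/3}\rfloor$, and view $W=g_{2h}$ as a symmetric kernel on $[0,1]^h\times[0,1]^h$. It has mean $1/2$ and degree function $d=g_h$. Set

$$\Delta=\lim\,(t^3-\mathbb Ed^2)=\tfrac18\big(R^*(\tfrac12)-R(\tfrac12)\big).$$

### A.2 Stability for graphs

**Lemma A.1.** *Let $W$ be a symmetric $[0,1]$-valued kernel with mean $1/2$ and degree function $d$. Then $\Delta_W:=t^3-\mathbb Ed^2\ge0$. If $\Delta_W\le0.003$, one of $W$ and $1-W$ has triangle density at least $t^3-6\Delta_W$. If $\Delta_W\le0.002$, the constant $6$ can be replaced by $5.6$.*

*Proof.* Let $p_3$ and $p_0$ be the densities of triangles and independent triples. Counting gives $p_0+p_3=3\mathbb Ed^2-1/2$.

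Sample graphs from $W$ and apply (C4). Order each threshold graph so that every vertex is adjacent to all or none of the later vertices. In the limit, let $X(x)$ be the mass of vertices of the first kind in $[0,x]$, and put $Y=2X-x$. Then $Y$ is 1-Lipschitz, with $Y(0)=0$ and $\int_0^1Y=0$.

Write $v=\int Y^2$ and $m=\int xY$. The threshold limit has

$$p_3^*=3\!\int\! X^2=\tfrac14+\tfrac34v+\tfrac32m\ge p_3,\qquad p_0^*=\tfrac14+\tfrac34v-\tfrac32m\ge p_0.$$

The clique corresponds to a path $Y_0$ with one change of slope. It has $v_0=t-2/3$, $m_0=(1-t)/6$ and triangle density $t^3$. We claim that

$$v-bm^2\le v_0-bm_0^2\qquad\text{for }b\in\{0,8\}.\tag{2}$$

Let $Y$ maximize the left side, and put $\beta=bm$. Since $m=\frac12\int x(1-x)Y'$, we have $|\beta|\le2/3$.

By first-order optimality, there is a multiplier $\nu$ with the following property. For $Z=Y-\beta x-\nu$, the path $Y$ maximizes $\int Z\tilde Y$ over all 1-Lipschitz $\tilde Y$ with $\tilde Y(0)=0$. Put $\Gamma(x)=\int_x^1Z$. Integration by parts gives $Y'=\operatorname{sign}\Gamma$ where $\Gamma\ne0$, and

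$$v-bm^2=\int ZY=\int|\Gamma|.$$

Differentiation shows that $Z^2/2+|\Gamma|-\beta\Gamma$ is constant. Write this constant as $A^2/2$. If $A=0$, then $\Gamma=0$, which is not maximal. So $\Gamma$ is a chain of parabolic arcs of alternating sign, ending at $\Gamma(1)=0$. Complete arcs have lengths $\ell_\pm=2A/(1\mp\beta)$, areas $A\ell_\pm^2/6$ and heights $A\ell_\pm/4$.

Suppose that $Y$ changes slope at least twice. Then $L=\ell_++\ell_-\le1$. The last two arcs have total area $(1-\beta^4)L^3/48$, and everywhere

$$|\Gamma|\le(1-\beta^2)(1+|\beta|)L^2/32\le L^2/27.$$

Hence $\int|\Gamma|\le L^3/48+(1-L)L^2/27\le1/48$. But $v_0-8m_0^2>0.0213>1/48$. So the maximizer changes slope at most once, and it equals $\pm Y_0$. This proves (2).

Return to the path obtained from $W$, and put $\Delta^*=(v_0-v)/2$. By (2), $\Delta^*\ge0$ and $m^2\ge m_0^2-\Delta^*/4$. Also

$$(p_3^*-p_3)+(p_0^*-p_0)=3(\Delta_W-\Delta^*),$$

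so $\Delta_W\ge\Delta^*\ge0$. Complementing if necessary, assume $m\ge0$. Then

$$t^3-p_3^*=\tfrac32\Delta^*+\tfrac32(m_0-m)\le C_1\Delta^*,\qquad C_1=\frac32+\frac{3}{8\big(m_0+\sqrt{m_0^2-\Delta_W/4}\,\big)}.$$

Since $C_1>3$, we get $t^3-p_3\le C_1\Delta_W$. Finally, $C_1<5.57$ at $\Delta_W=0.002$ and $C_1<5.71$ at $\Delta_W=0.003$. ∎

In particular $\Delta\ge0$, so $\rho=1/2$ is good.

### A.3 A nearly optimal rule is nearly a veto

Let $\theta=2^{-1/c}$, and let $N$ be the number of coordinates larger than $\theta$. Define

$$\pi_n=\lim\mathbb E[f\mid N=n],\qquad \xi=1-\pi_0.$$

Since $f$ is monotone, $\pi_n$ is nonincreasing in $n$.

**Lemma A.2.** *Suppose $\Delta<0.0019$. After possibly replacing $f(x)$ by $1-f(\mathbf 1-x)$, there is $s\in[0,0.22]$ such that*

$$8\Delta\ge(0.378-0.28s)\,s^2,\qquad \xi\le(2+3.42s+8.4s^2)\,s^2.\tag{3}$$

The replacement preserves $R$ and monotonicity.

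*Proof.* **Step 1: nearly rank one.** Choose the orientation given by Lemma A.1. The squared eigenvalues of $W$ sum to at most $1/2$, and their cubes sum to $p_3$. The top eigenvalue is at least $1/2$, so its square is $(1-\eta)/2$ with $0\le\eta\le1/2$. In the limit,

$$\psi(\eta):=1-(1-\eta)^{3/2}-\eta^{3/2}\le5.6\Delta/t^3\le15.84\Delta<0.0301.$$

The function $\psi$ increases on $[0,1/2]$, and $\psi(0.023)>0.0308$. Hence $\eta<0.023$.

**Step 2: nearly a product.** The function $\hat f=\sqrt2f$ is a unit vector in a tensor power of a finite-dimensional space of step functions. Suppose $h\le|I|\le c-h$. Testing against the top eigenfunction of $W$, on $h$ coordinates from each side, shows that $\hat f$ has a singular value of at least $\sqrt{1-\eta}$ across this split. So $I$ has purity at least $(1-\eta)^2$. A random $I$ has such a size with probability $1-o(1)$.

Write $\omega=1-s^2$ in (C2). In the limit, $s^2\le1/2$ and $s^2(1-s^2)\le2\eta$. Thus $s\le0.22$.

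For $u\le0.023$ we have $\psi(u)\ge u(1.5-\sqrt u-0.4u)$. Taking $u=s^2(1-s^2)/2\le\eta$ gives

$$15.84\Delta\ge\tfrac12s^2(1-s^2)(1.5-0.71s-0.2s^2)\ge\tfrac12s^2(1.5-1.09s).$$

This implies the first inequality in (3).

Since $f\ge0$, taking absolute values and applying (C3) gives a best product vector $y=a^{\otimes c}$ with $a\ge0$ and $\|a\|=1$. Write $\hat f=\sqrt{1-s^2}\,y+se$, where $e$ is a unit vector orthogonal to $y$. By optimality, $se$ is orthogonal to every vector obtained from $y$ by changing one factor.

**Step 3: the factor is nearly an indicator.** Let $\mathbb E'$ denote expectation under the product density $y^2$. Choose $\beta>0$ with $\|y-\beta f\|=s$. Put

$$z=\beta/y,\qquad H(z)=\min(z,2)-1.$$

Since $f$ is Boolean, $|H(z)|\le|1-fz|$. Therefore $\mathbb E'H(z)^2\le s^2$.

Write $z=z'/a(x_1)$, where $z'$ is independent of $x_1$, and let $\Phi(r)=\mathbb E'H(z'/r)$. By continuity there is $a_0>0$ with $\Phi(a_0)=\mathbb E'\Phi(a(x_1))$. The $c$ one-coordinate projections of $H(z)$ are orthogonal after centering, so

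$$c\,\mathbb E'\big(\Phi(a(x_1))-\Phi(a_0)\big)^2\le s^2.\tag{4}$$

Put $z_0=z'/a_0$. Since $H$ is monotone,

$$\mathbb E'|H(z)-H(z_0)|=\mathbb E'|\Phi(a(x_1))-\Phi(a_0)|\le s/\sqrt c.$$

Hence $\mathbb E'|H(z_0)|\le s+o(1)$.

For all $r,u>0$,

$$|H(ru)-H(u)|\ge\min(1,|r-1|)\,\big(1-|H(u)|\big).$$

Indeed, the right side vanishes for $u\ge2$. For $u<2$, we have $1-|H(u)|=\min(u,2-u)$, and the left side is $\min((r-1)u,\,2-u)$ if $r\ge1$ and $(1-r)u$ if $r<1$.

Apply this with $u=z_0$ and $r=a_0/a(x_1)$. For fixed $x_1$ the difference has constant sign, so we may average over $z_0$ and substitute in (4). We obtain

$$c\int_0^1\min\big(a^2,(a-a_0)^2\big)\le\Lambda+o(1),\qquad \Lambda=\frac{s^2}{(1-s)^2}.$$

The integral equals $\|a-a_0\mathbf 1_A\|^2$ for $A=\{a\ge a_0/2\}$. So the unit vector $a'=\mathbf 1_A/\|\mathbf 1_A\|$ has the form $\sqrt{1-\sigma}\,a+\sqrt\sigma\,a^\perp$, with $c\sigma\le\Lambda+o(1)$.

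Expand $(a')^{\otimes c}$ by the number of factors $a^\perp$. The squared norms of the parts are binomial probabilities with parameters $(c,\sigma)$. The part with no such factor has squared norm at least $1-c\sigma$. The part with one is orthogonal to $\hat f$. The rest has squared norm at most $(c\sigma)^2/2$. Therefore

$$\Pi:=\langle\hat f,(a')^{\otimes c}\rangle^2\ge1-s^2-\Lambda-\sqrt2\,s\Lambda-o(1).$$

**Step 4: balancing.** With $Q=A\times\dots\times A$, we have $\Pi=\mathbb P(f=1\mid Q)\,\mathbb P(Q\mid f=1)$. By monotonicity, replacing $A$ with $[0,|A|]$ does not decrease $\Pi$.

If $|A|\ge\theta$, then $\mathbb E[f\mid N=0]\ge\mathbb P(f=1\mid Q)$. If $|A|\le\theta$, then $\mathbb E[f\mid N=0]=\mathbb P(N=0\mid f=1)\ge\mathbb P(Q\mid f=1)$. In both cases $\mathbb E[f\mid N=0]\ge\Pi$, so

$$\xi\le s^2\Big(1+\frac{1+\sqrt2s}{(1-s)^2}\Big).$$

The bracket is $2+(2+\sqrt2)s+s^2P(s)$, where $P$ has positive coefficients and $P(0.22)<8.35$. This proves the second inequality in (3). ∎

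### A.4 Overlaps below one half

Suppose that $0<\rho<1/2$ and $R(\rho)>R^*(\rho)$. Define the linear functional

$$\mathcal L[\varphi]=\varphi(\tfrac12)-\varphi(0)-\frac{\varphi(\rho)-\varphi(0)}{2\rho}.$$

It vanishes on affine functions and is nonpositive on concave ones. Also $0\le\mathcal L[x^i]\le2^{-i}$ for $i\ge2$. Summing power series gives

$$G:=\mathcal L[R^*]\le R^*(\tfrac12)-\lambda-\tfrac{\lambda^2}4<0.0152,\qquad G':=\mathcal L[2^x]\le\sqrt2-1-\tfrac\lambda2<0.0677.$$

The coefficient of $\varphi(0)$ in $\mathcal L$ is positive, and that of $\varphi(\rho)$ is negative. By (1) and our supposition,

$$8\Delta<G-\mathcal L[R].\tag{5}$$

Since $\mathcal L[R]\ge0$, we get $\Delta<0.0019$. So Lemma A.2 applies. We now use it to improve the bound $\mathcal L[R]\ge0$.

Let $b=\mathbf 1\{N=0\}$, and define

$$u_j=\lim4\langle f^{=j},b^{=j}\rangle,\qquad C(x)=\sum_{j\ge1}u_jx^{j-1}.$$

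The count $N$ converges to the Poisson law $P_n=\lambda^n/(2\,n!)$. Computing $\mathbb E\big[f\,\mathbb E[b\mid x_1,\dots,x_k]\big]$ as $k/c\to x$ gives

$$1+xC(x)=2^{x+1}\sum_{n\ge0}P_n\pi_n(1-x)^n.$$

Since $f$ has mean $1/2$, we have $\sum_{n\ge1}P_n\pi_n=\xi/2$. Hence

$$R^*-C=2\sum_{n\ge1}P_n\pi_n\varphi_n,\qquad\varphi_n(x)=2^x\sum_{i<n}(1-x)^i.\tag{6}$$

We claim that the terms with $n\ge2$ have a concave sum on $[0,1/2]$. Since $\pi_n$ is nonincreasing, Abel summation reduces this to showing $T_M:=\sum_{n=2}^MP_n\varphi_n''\le0$ for all $M\ge2$. With $\sigma=1-x$,

$$(2^x\sigma^i)''=2^x\big(\lambda^2\sigma^i-2\lambda i\sigma^{i-1}+i(i-1)\sigma^{i-2}\big),$$

which is positive for $i\ge3$. Thus $\varphi_3''<\varphi_4''<\cdots$, and so $T_M\le\max(T_2,T_\infty)$.

The first of these is negative, because $\varphi_2''=2^x\lambda(\lambda(1+\sigma)-2)<0$. For the second, $\sum_{n\ge1}P_n\varphi_n=R^*=\int_0^\lambda e^{ux}du$, so

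$$T_\infty=\int_0^\lambda u^2e^{ux}\,du-\tfrac12\lambda^32^x<0.$$

This proves the claim. Since $2P_1\pi_1\le\xi$, equation (6) gives $\mathcal L[C]\ge G-\xi G'$.

For $\kappa\ge0$, expanding $\|f^{=j}-\kappa b^{=j}\|^2\ge0$ shows that $R-2\kappa C+\kappa^2R^*$ has nonnegative coefficients. Therefore $\mathcal L[R]\ge2\kappa\mathcal L[C]-\kappa^2G$, and (5) becomes

$$8\Delta<(1-\kappa)^2G+2\kappa\xi G'.$$

Take $\kappa=1-10s^2$ and insert (3):

$$\begin{aligned}(0.378-0.28s)s^2&<s^2\big[1.52s^2+0.1354(1-10s^2)(2+3.42s+8.4s^2)\big]\\&\le s^2\big[0.271+0.464s-4.6s^3-11s^4\big].\end{aligned}$$

So $s>0$ and

$$0.107<0.744s-4.6s^3-11s^4.$$

The right side is concave. At $s=0.18$, its value is below $0.096$ and its derivative lies in $(0,0.041)$. It is therefore below $0.098$ on all of $[0,0.22]$, a contradiction. Together with (1) and Lemma A.1, this shows that every $\rho\le1/2$ is good.

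### A.5 Overlaps above one half

**Lemma A.3.** *In Lemma A.1, if $\Delta_W\le0.003$ and $0<r<1$, then $\mathbb E\,\delta_r(d)\ge t\,\delta_r(t)$.*

*Proof.* By complementation, assume $p_3\ge t^3-6\Delta_W$. Put $y=\min(d,1-d)$ and $y_0=1-t$. We first show

$$\mathbb E\,y(1-y)=t\,y_0(1-y_0)+\Delta_W,\qquad\mathbb Ey\ge ty_0,\qquad\mathbb E\,y(y-y_0)^2\le\Delta_W.\tag{7}$$

The first statement is the definition of $\Delta_W$.

For the second, let $V=\{d>1/2\}$ have measure $\sigma$. Counting edges gives $\int_Vd\le\min(\sigma,\ \frac14+\frac{\sigma^2}2,\ \frac12)$. Hence

$$\tfrac12-\mathbb Ey=2\!\int_V(d-\tfrac12)\le\min\big(\sigma,\ \tfrac12-\sigma+\sigma^2,\ 1-\sigma\big)\le1-t.$$

For the third, the triangle density at a vertex is at most $\min(d^2,1/2)$. Thus

$$(1+t)\,\mathbb E\,d(d-t)_+\le\mathbb E(d^2-t^2)_+\le\mathbb Ed^2-p_3\le5\Delta_W.$$

So $\mathbb E\,d(d-t)_+\le3\Delta_W$. Since $\mathbb E\,d(t-d)=\Delta_W$, also $\mathbb E\,d(t-d)_+\le4\Delta_W$. Checking the intervals $[0,\frac12]$, $[\frac12,t]$ and $[t,1]$ gives

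$$y(y-y_0)^2\le0.21\,d(t-d)_++0.04\,d(d-t)_+ ,$$

and (7) follows.

Now put $p=2-r$ and $F(y)=(1-y)-(1-y)^p$, so that $\delta_r(d)=F(y)$. Let $Q(y)=a_1y(1-y)+a_2y$ be the quadratic that matches $F$ at $0$ and to first order at $y_0$. In terms of a divided difference,

$$F(y)-Q(y)=F[0,y_0,y_0,y]\;y(y-y_0)^2.$$

Since $F''\le-p(p-1)$, we have $a_1\ge p(p-1)/2$. Since $F'''\le0$, we have $a_2=Q(1)\ge F(1)=0$.

On $[0,1/2]$,

$$|F'''(y)|\le p(p-1)(1-y)^{-2}\le p(p-1)(1+6y).$$

The Hermite–Genocchi formula then gives

$$|F[0,y_0,y_0,y]|\le\tfrac16p(p-1)\big(1+\tfrac32(2y_0+\tfrac12)\big)<a_1.$$

By (7), $\mathbb EF(y)\ge\mathbb EQ(y)-a_1\Delta_W\ge tQ(y_0)=t\,\delta_r(t)$. ∎

Let $1/2<\rho<1$, and suppose that $r=2\rho-1$ is good but $R(\rho)>R^*(\rho)$. The convex function $R^*$ lies above its tangent at $1$. The convex function $R$ lies below its chord on $[1/2,1]$, and $R(1)\le1=R^*(1)$. So $R(1/2)$ exceeds the value of that tangent at $1/2$, which is $3/2-\lambda$. This gives $\Delta<0.0027$.

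Fix the first $h$ coordinates of $f$. What remains is a symmetric function with mean $d$, and $(k-h)/(c-h)\to r$. By the goodness of $r$ and Lemma A.3,

$$D_k(f)\ge\mathbb E\,\delta_r(d)-o(1)\ge t\,\delta_r(t)-o(1)=\tfrac12-2^{\rho-2}-o(1).$$

This contradicts $R(\rho)>R^*(\rho)$, so $\rho$ is good. By induction on $j$, every $\rho\le1-2^{-j}$ is good. Theorem 5.2 follows. ∎

### A.6 Proof of Theorem 5.1

Fix $c$. Let $f_n$ be the step function of the random hypergraph $\{A\subseteq[n]:Y_A=1\}$, and let $q_n$ be its mean. Repeated vertices have vanishing probability, so

$$\zeta(k,c)=1-2\lim_n\mathbb E\,D_k(f_n).$$

At $k=0$, this gives $\mathbb E\,q_n(1-q_n)\to1/4$. Hence $q_n\to1/2$ in probability. Theorem 5.2 gives the upper bound, and $D_k\le1/4$ gives the lower bound. Independent fair signs and the veto rule realize the two stated functions. ∎

### A.7 Proofs of Theorem 6.1 and Corollary 6.2

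For each model, let feature $j$ arrive at an independent exponential time of rate $p_j$. The model keeps the first $c$ arrivals. The expected number of arrivals by time $n$ is

$$V(n)=\sum_j(1-e^{-np_j})\sim\text{const}\cdot n^\gamma,$$

by [15]. The expected number that have arrived for both models is $2V(n)-V(2n)\sim\rho V(n)$.

Choose $n$ with $V(n)=c$, and fix a small $\epsilon>0$. Both counts are sums of independent indicators. By Chernoff's bound, outside an event of probability $e^{-\Omega(c)}$, both models stop at times in $[(1-\epsilon)n,(1+\epsilon)n]$ and share $(\rho+O(\epsilon))c$ features.

Let $M_1$ be the probability that a given model knows no feature of the data point, and $M_2$ the probability that neither does. Letting $\epsilon\to0$ gives

$$M_1\sim\mathbb Ee^{-nw}\sim\text{const}\cdot n^{-\alpha},\qquad M_2\sim\mathbb Ee^{-2nw}\sim2^{-\alpha}M_1.$$

These probabilities are only polynomially small in $c$. So the shared fraction still tends to $\rho$ in probability, conditioned on both models guessing.

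Let $\bar\zeta_c$ be the agreement under this conditioning. Then $\mathsf{Err}_c=M_1/2$ and $\mathsf{Dis}_c=(M_1-M_2)+M_2(1-\bar\zeta_c)$. Hence

$$\mathsf{Dis}_c/\mathsf{Err}_c=2-2^{1-\alpha}\bar\zeta_c+o(1).$$

Theorem 5.1 confines every limit of $\bar\zeta_c$ to $[1/2,\,2^{\rho-1}]$. Mixtures of independent signs and the veto rule attain every value in this interval. This proves Theorem 6.1.

For the corollary, a single draw $J\sim p$ has $\mathbb P(p_J\le u)\sim\text{const}\cdot u^{1-\gamma}$. The block model therefore has $\alpha=1-\gamma$.

For $\ell$ independent draws, convolution gives $\alpha=\ell(1-\gamma)$. Repeated features do not affect this, since they contribute $O(u^{1+(\ell-1)(1-\gamma)})$ to $\mathbb P(w\le u)$. Finally, convexity of $2^\gamma$ gives

$$1-\gamma\le\rho=2-2^\gamma\le2\lambda(1-\gamma)<2(1-\gamma).$$

So $\alpha\le\rho$ in the block model, and $\alpha>\rho$ for independent draws with $\ell\ge2$. ∎
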